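# Instance-Optimal Gap Clustering in Multi-Armed Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider splitting the $n$ arms of a bandit into $k$ clusters by cutting the sorted expected rewards at their $k-1$ largest gaps. For $k=2$ this is the MaxGap problem of Katariya, Tripathy, and Nowak, and in general it is single-linkage clustering on the line. Its sample complexity on a general instance was known only in the limit of vanishing error probability $\delta$. We determine it for Gaussian arms with expected rewards in $[0,1]$, for every $k$ and every $\delta\le 1/16$, up to logarithmic factors that do not depend on $\delta$. We first define a certificate of the clustering and its cost. We then give a pulling algorithm, SILVER, which repairs the weakest links of a neighborhood graph of confidence intervals and pays little more than the cheapest certificate. Conversely, we extract a cheap certificate from any correct algorithm. Finally, we show that no such guarantee is possible for arms in the plane, where every algorithm loses a factor $\Omega(n/\log n)$ on some instance.

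## 1 Introduction

Many uses of the Multi-Armed Bandit (MAB) model call for grouping the arms. Crowdsourced scores are turned into quality tiers, and customers are divided into segments. Often neither the sizes of the groups nor the thresholds between them are known, and the natural choice is to cut where the expected rewards are farthest apart.

Katariya, Tripathy, and Nowak [10] introduced this problem for two groups. They proved an upper bound for all instances and a lower bound for one family of four-arm instances. They left open the complexity of a general instance, as well as the case of more groups. Chandran, Reddy, and Bhashyam [3, 4] later treated $k$ groups. They gave a lower bound $T^*\,\mathrm{kl}(\delta,1-\delta)$, where $T^*$ is defined by a max-min program, and algorithms that attain it as $\delta\to0$. These results leave two gaps.

First, the upper bound of [10] can be too large by a factor of nearly $n$. It pays to rule out a large gap next to every arm. A few well-placed arms already show that a cluster has no large gap, and the other arms need little attention.

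Second, at a fixed confidence level the lower bound of [3, 4] can be too small by a factor of nearly $n$. It pays for measuring those few arms, but not for finding them. Section 6 gives an example of each gap.

To close both, we start from an idea that Ban and He [2] used for outlier detection. They maintain a neighborhood graph built from confidence bounds, and they recognize a group of arms when it disconnects while the other groups are still connected. Their algorithm is given a separation ratio and pulls the remaining arms in turn. We turn "still connected" into a statement to be verified, and we direct the pulls to the few places where the graph does not yet verify it.

Let $\eta$ be the difference between the smallest gap that is cut and the largest gap that is not, and let $L=\log(n/\eta)$. Our contributions are the following.

1. We define a geometric quantity $\Gamma_\delta$ and prove that every correct algorithm needs $\Omega(\Gamma_\delta/L^2)$ pulls on every instance, averaged over the labelings of the arms.
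2. We propose SIngle-Linkage VERification (SILVER), which knows only $k$ and $\delta$ and uses $O(L^4\Gamma_\delta)$ pulls in expectation. It is therefore within $O(L^6)$ of every correct algorithm on every instance.
3. We give a closed form, up to universal constants, for the coefficient of $\log(1/\delta)$. SILVER attains it as $\delta\to0$.
4. We prove that in the plane no algorithm is within $o(n/\log n)$ of the optimum on all instances.

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 presents the algorithm and Section 5 analyzes it. Section 6 compares the bounds on two examples, and Section 7 concludes. The remaining proofs are in the Appendix.

## 2 Related Work

**Clustering in MAB.** The works [15, 16] assume that all arms of a cluster have the same mean. The closest works without this assumption are [3, 4, 10]. Confidence bounds on gaps, and the use of a helper arm to bound a gap from above, come from [10]. The paper [3] also analyzes elimination and LUCB-type algorithms, without a matching lower bound at fixed $\delta$.

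**Neighborhood graphs.** We take the graph and its communities from Ban and He [2]. Chains of overlapping confidence intervals appeared earlier in fair bandits [7]. Our choice of two competing gaps follows LUCB [8]. Querying a small set of which at least one member must be useful is the witness-set method of computing under uncertainty; see [6].

**Instance optimality at fixed confidence.** Our benchmark is the permutation-averaged one of [5, 14], for which best-arm identification was recently settled [1, 17]. Search costs that do not scale with $\log(1/\delta)$ are known for finding good arms [11, 13]. The closest result in technique is that of Li and Cheung [12], who balance search against verification for finding one arm above one known threshold. Our Lemma 5.7 is a version of the arm-swapping arguments of [12, 14]. We also borrow the separation of exploration from verification [9] and the scanning of arms in random order [11, 12]. The new difficulty here is that arms must be found in a continuum of windows. The positions and the common length of these windows are unknown, and the searches share their pulls.

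## 3 Problem Definition

Let $\Psi=\{1,\dots,n\}$ be the arms and let $2\le k\le n-1$. A pull of arm $i$ returns an independent $N(y_i,1)$ reward. We fix $0<\delta\le1/16$ and write $\Lambda=\log(1/\delta)$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide universal constants only.

**Definition 3.1 (Clustering).** The *spacings* of $y$ are the $n-1$ differences between consecutive sorted means, ties being allowed. Let $\Delta$ and $\Delta'$ be the $(k-1)$-th and $k$-th largest spacings. The instance is *valid* if $\eta=\Delta-\Delta'>0$. Its $k-1$ largest spacings are the *cuts*, and the others are *inner*. The cuts divide $\Psi$ into $k$ *clusters*.

**Definition 3.2 (Benchmark).** An algorithm is *$\delta$-correct* if, for every valid $y\in\mathbb R^n$, it stops and returns the clustering with probability at least $1-\delta$. Its *cost* on $y$ is its expected number of pulls, averaged over all permutations of $y$. We write $\mathrm{OPT}_\delta(y)$ for the infimum of this cost over all $\delta$-correct algorithms.

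The algorithm in this infimum may be designed for the particular multiset of means.

**Problem Definition.** Determine $\mathrm{OPT}_\delta(y)$ for every valid $y\in[0,1]^n$, and find one algorithm that comes close to it on all such instances.

The answer uses the following notation. The *hull* of a cluster is the smallest closed interval containing its means. The *core* $\mathcal Z$ is the union of the hulls of the clusters with at least two arms. For each arm $i$:

- $D_i\ge\Delta$ is the distance from $y_i$ to the nearest mean of another cluster.
- $b_i$ is the distance from $y_i$ to the nearer end of its own hull. We set $b_i=\infty$ if $i$ is alone in its cluster.

**Definition 3.3 (Certificate).** An *anchor* is an interval $J=[c_J-r_J,\,c_J+r_J]$, with $r_J>0$, that contains the means of $n_J\ge1$ arms. A *certificate* is a threshold $\theta\in[\Delta/2,\Delta)$ together with a finite family $\mathcal J$ of anchors such that every $z\in\mathcal Z$ is *covered* by some $J\in\mathcal J$, meaning
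$$|z-c_J|+2r_J\le\theta/2 .$$
Its boundary, verification, and search costs are
$$B=\sum_{i}\left[\frac1{(D_i-\theta)^2}+\frac1{(b_i+\Delta)^2}\right],\qquad V=\sum_{J\in\mathcal J}\frac1{r_J^2},\qquad S=\sum_i\max_{J\in\mathcal J}\frac1{n_J\,(r_J+|y_i-c_J|)^2}.$$

Here $B$ pays for locating the edges of the clusters, and $V$ pays for measuring one arm in each anchor. To find an arm in $J$, one scans a fraction $1/n_J$ of the arms and discards the distant ones early. One scan can serve several anchors, which explains the maximum in $S$. Every certificate has $\theta>\Delta'$, because the midpoint of each inner spacing is covered.

We define
$$\Gamma_\delta(y)=\inf_{(\theta,\mathcal J)}\ \{\Lambda\,(B+V)+S\}$$
and
$$H(y)=\sum_i\left[\frac1{(D_i-\Delta')^2}+\frac1{(b_i+\Delta)^2}\right]+\sum_{g\text{ inner}}\frac{g}{\Delta(\Delta-g)^2}.$$

## 4 Proposed Pulling Algorithm

### 4.1 Preliminaries

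SILVER runs in epochs $t=\lceil\log_2n\rceil,\ \lceil\log_2n\rceil+1,\dots$ Epoch $t$ discards all earlier data and has at most $M_t=\lceil\Lambda\rceil2^t$ rounds. It makes *certifying* pulls and *scouting* pulls, and it keeps their rewards apart.

Suppose arm $i$ has had $m_i$ certifying pulls, with average $\hat y_i$. Its confidence interval is
$$I_i=[y_i^-,y_i^+],\qquad y_i^\pm=\hat y_i\pm\sqrt{2a_t/m_i},\qquad a_t=\log\frac{2^{t+1}n(M_t+1)}{\delta}\lesssim\Lambda+t .$$
The width of this interval is $w_i=\sqrt{8a_t/m_i}$.

**Definition 4.1 (Neighborhood Graph).** Two arms are *neighbors* if their intervals intersect. A *community* is a connected component of the resulting graph. Its *span* is the union of its intervals.

The spans are disjoint intervals, so the communities are ordered from left to right.

**Definition 4.2 (Break).** A *break* $f$ is a pair of consecutive communities $\mathcal M,\mathcal M'$. Its *outer window* and its *clearance* are
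$$K(f)=\Big(\max_{i\in\mathcal M}y_i^-,\ \min_{j\in\mathcal M'}y_j^+\Big),\qquad \mathrm{cl}(f)=\min_{j\in\mathcal M'}y_j^--\max_{i\in\mathcal M}y_i^+ .$$
Its two *guards* are arms that attain the minimum and the maximum in $\mathrm{cl}(f)$.

**Definition 4.3 (Blind Window).** An open interval is *blind* if no $I_i$ is a subset of it. We write $W$ for a longest blind interval that lies in the span of a community with at least two arms.

Every outer window is blind. Scouting is used to find arms that lie inside blind windows.

**Definition 4.4 (Levels and Sites).** Each arm passes in order through the *levels* $\ell=0,\dots,t$. It finishes level $\ell$ after $32t4^\ell$ scouting pulls at that level. The average of these pulls, rounded to the nearest multiple of $2^{-\ell}$, is denoted $X_{i,\ell}$. The first arm to obtain $X_{i,\ell}=p$ becomes the *representative* of the *site* $(\ell,p)$ for the rest of the epoch.

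Let $x$ be an endpoint of a window $K$.

- A site $(\ell,p)$ is *usable* for $(K,x)$ if it has a representative, $[p-2\cdot2^{-\ell},\,p+2\cdot2^{-\ell}]\subset K$, and $|p-x|\le9\cdot2^{-\ell}$.
- An arm $i$ is *eligible* for $(x,\ell)$ if its current level is $\ell$, and either $\ell=0$ or $|X_{i,\ell-1}-x|\le10\cdot2^{-\ell}$.

### 4.2 SILVER Algorithm

**Initial Status.** At the start of an epoch, every arm receives one certifying pull and an independent *priority* $\pi_i$, uniform on $[0,1]$.

**Terminal Status.** Suppose there are at least $k-1$ breaks. Let Top be the $k-1$ breaks with the longest outer windows. Let $f_1$ be the break in Top with the least clearance, and let $f_2$ be the break outside Top with the longest outer window. The algorithm terminates if
$$\mathrm{cl}(f_1)>\max\{|K(f_2)|,\ |W|\},\tag{1}$$
and it returns the partition obtained by cutting at Top. A window that does not exist has length $0$ in (1). With fewer than $k-1$ breaks, $f_1$ and $f_2$ do not exist and the algorithm continues.

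Each round consists of the following steps. All choices use the state at the start of the round, ties are broken by a fixed rule, and objects that do not exist are skipped.

*Step 1: Test.* Build the graph and terminate if (1) holds. Otherwise, call $W$, $K(f_1)$, and $K(f_2)$ the *probe windows*.

*Step 2: Select boundary arms.* Select an arm of largest width and the guards of $f_1$ and $f_2$. Also select an arm whose interval contains the midpoint of $W$, and one neighbor of that arm.

*Step 3: Select representatives.* For each probe window $K$ and each endpoint $x$ of it, take a usable site of smallest level and select its representative.

*Step 4: Pull.* Give one certifying pull to each selected arm. Draw $\ell$ uniformly from $\{0,\dots,t\}$. For each endpoint $x$ of a probe window, mark the arm with the smallest $\pi_i$ among those eligible for $(x,\ell)$. Give one scouting pull to each marked arm.

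A round makes at most 19 pulls. The algorithm never estimates $\theta$ and never solves for a certificate.

## 5 Theoretical Analysis

We first prove correctness and bound the number of pulls $\tau$. We then prove the lower bound and turn to the plane.

### 5.1 Correctness Analysis of SILVER

**Theorem 5.1.** *SILVER is $\delta$-correct, and it stops almost surely on every valid $y\in\mathbb R^n$.*

We regard all rewards as drawn in advance, in separate tables for each epoch, arm, and kind of pull. The theorem uses the first part of the following lemma.

**Lemma 5.1.** *Let $\mathcal E_t$ be the event that, in epoch $t$, $y_i\in I_i$ for all $i$ and all values $m_i\le M_t+1$. Then $\mathbb P(\mathcal E_t)\ge1-\delta2^{-t}$.*

*Let $\mathcal G_t$ be the event that $\mathcal E_t$ holds, that $|X_{i,\ell}-y_i|\le2^{-\ell}$ for all $i$ and $\ell$, and that every anchor $J$ contains the mean of an arm with $\pi_i\le4t/n_J$. Then $\mathbb P(\mathcal G_t)\ge7/8$.*

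### 5.2 Terminal Status of SILVER

In Sections 5.2 and 5.3, $y\in[0,1]^n$ is valid and $L=\log(n/\eta)>1$.

**Theorem 5.2.** *SILVER satisfies*
$$\mathbb E\,\tau\ \lesssim\ \Phi:=\inf_{(\theta,\mathcal J)}\{(\Lambda+L)(B+V)+L^4S\}\ \lesssim\ L^4\,\Gamma_\delta(y).$$

The proof uses three lemmas. The first provides a default certificate.

**Lemma 5.2.** *There is a certificate with $B+V\lesssim H\le3n/\eta^2$ and $S\lesssim n/\eta^2$.*

Now fix any certificate and put $e_i=\min\{D_i-\theta,\ b_i+\Delta\}$. Call arm $i$ *loose* if $w_i\ge e_i/5$. Call a window *critical* if its length is at least $\theta$ and its midpoint lies in $\mathcal Z$. The next lemma says that the graph always points to a part of the certificate that has not yet been paid for.

**Lemma 5.3.** *On $\mathcal E_t$, in every round that does not terminate, Step 2 selects a loose arm or some probe window is critical.*

Rounds of the first kind are charged to $B$, and rounds of the second kind to $V$ or $S$.

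**Lemma 5.4.** *Suppose $2^{-t}\le r_J/8$ for all $J\in\mathcal J$. The number $R_t$ of non-terminating rounds of epoch $t$ satisfies*
$$\mathbb E[R_t\mathbf 1_{\mathcal G_t}]\le C_1\big[(\Lambda+t)(B+V)+t^4S\big]$$
*for a universal constant $C_1$.*

### 5.3 Lower Bound on Every Instance

**Theorem 5.3.** $\ \mathrm{OPT}_\delta(y)\gtrsim\Lambda H(y)+\Gamma_\delta(y)/L^2$.

Take any $\delta$-correct algorithm of finite cost $T$ on $y$, and precede it by a uniformly random relabeling of the arms. The resulting algorithm is $\delta$-correct, treats the labels symmetrically, and makes $T$ expected pulls on $y$. Let $N_i$ be its number of pulls of arm $i$, let $T_i=\mathbb E_yN_i$, and define
$$q_i(r)=\mathbb E_y\min\{1,\ N_ir^2/\Lambda\}.$$
This function is continuous and nondecreasing on $r\ge0$. It satisfies
$$q_i(r)\le T_ir^2/\Lambda,\qquad q_i(ar)\le a^2q_i(r)\quad(a\ge1).\tag{2}$$

Keep the clusters of $y$ fixed as a partition of $\Psi$. For $y'\in\mathbb R^n$, let $\mathrm{out}(y')$ be the least distance between two arms in different blocks. Let $\mathrm{in}(y')$ be the largest difference between consecutive sorted values within one block.

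**Lemma 5.5.** *If $\mathrm{out}(y')<\mathrm{in}(y')$, then $\sum_iq_i(|y_i-y'_i|)\ge1/5$.*

The next lemma reads a single threshold off the algorithm's allocation, and this threshold works for all windows at once.

**Lemma 5.6.** *There is $\theta\in[\Delta/2,\Delta)$ with $\Lambda B\lesssim T$ such that, for $d_j(z)=(\theta/2-|y_j-z|)_+$,*
$$\sum_jq_j(d_j(z))\ge1/320\qquad\text{for all }z\in\mathcal Z.\tag{3}$$

The last lemma says that a symmetric algorithm cannot attend to one arm without attending to the arms near it.

**Lemma 5.7.** *Let $\alpha>1$ and $R>0$, and put $\phi_i=\mathbb E_y\min\{1,\alpha R^2N_i\}$. If $|y_i-y_j|\le R$, then $\phi_j\le4\phi_i^{1-1/\alpha}$.*

Theorems 5.2 and 5.3, together with Lemma 5.2, give the main result.

**Corollary 5.1.** *For every $k$, every valid $y\in[0,1]^n$, and every $\delta\le1/16$,*
$$L^{-2}\,\Gamma_\delta(y)\lesssim\mathrm{OPT}_\delta(y)\lesssim L^4\,\Gamma_\delta(y),$$
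*and SILVER satisfies $\mathbb E\tau\lesssim L^6\,\mathrm{OPT}_\delta(y)$. Moreover, $\mathbb E\tau\lesssim\Lambda H+L^4n/\eta^2$. Hence, for all sufficiently small $\delta$, both $\mathrm{OPT}_\delta(y)$ and the cost of SILVER are $\asymp\Lambda H(y)$.*

### 5.4 Arms in the Plane

Suppose now that $y_i\in\mathbb R^2$ and that rewards are Gaussian with identity covariance. The single-linkage 2-clustering removes the longest edge of a minimum spanning tree of the means. An instance is valid if that edge is strictly the longest.

**Theorem 5.4.** *Let $\delta=1/16$ and let $n$ be odd and large. For every $\delta$-correct planar algorithm there is a valid $y$, with means in $[0,1]^2$, on which its cost is $\gtrsim(n/\log n)\,\mathrm{OPT}_\delta(y)$.*

*Proof.* Write $n=2m+1$ and $\gamma=1/(10\sqrt n)$, and measure lengths in units of $1/n$. In the instance $y^0$, one arm is at the origin. The others form two rails, at $((j+1)/2,\,0)$ and $((j+1)/2,\,1+\gamma)$ for $1\le j\le m$. The clustering of $y^0$ separates the upper rail from the rest. Let $y^j$ be $y^0$ with the $j$-th upper arm lowered to height $1-\gamma$. The clustering of $y^j$ separates the origin from the rest.

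Symmetrize the given algorithm and put $M=\lfloor mn^2/(16\gamma^2)\rfloor\asymp n^4$. Under $y^0$, some upper arm $j$ receives at most $M/m$ of the first $M$ pulls in expectation. The KL divergence between the first $M$ steps under $y^0$ and under $y^j$ is then at most $2(\gamma/n)^2M/m\le1/8$. By Pinsker's inequality, on $y^j$ the algorithm returns the correct answer within $M$ pulls with probability at most $\delta+1/4$. So its cost on $y^j$ is at least $5M/8$.

Now consider an algorithm designed for this $j$. In stage $t=1,2,\dots$, it computes confidence disks of radius $2^{-t}/20$ for all arms. It then finds the arms whose estimates are nearest to four points: the origin, $(1,0)$, $((j+1)/2,0)$, and $((j+1)/2,1-\gamma)$. With fresh samples, it computes disks of radius $2^{-t}\gamma/20$ for these arms. The stage is run with total error probability $\delta2^{-t}$, and the algorithm stops if exactly one clustering is consistent with the disks. It is $\delta$-correct, since the radii tend to zero.

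On $y^j$, suppose the disks of a stage are correct. In every configuration consistent with them, the rail edges are at most $0.62$ and the bridge between the rails is at most $1-0.9\gamma$. The arm at the origin is at distance at least $1-0.1\gamma$ from all others. So the stage stops. Stage $t$ costs $\lesssim t4^t(n+\gamma^{-2})n^2\log n$ pulls and is reached with probability at most $32^{-(t-1)}$. Hence $\mathrm{OPT}_\delta(y^j)\lesssim n^3\log n$. ∎

## 6 Comparison with Earlier Bounds

The comparison is analytical, and we report no experiments. Let $k=2$ and $\eta=n^{-1/2}\le1/32$.

**Many useful arms.** Put $n-3$ arms at $1/8$, and one arm at each of $3/8-\eta$, $1/2$, and $3/4$. Then $\Delta=1/4$ and $\Delta'=1/4-\eta$.

The bound of [10, Theorem 2] is a sum of terms $\gamma_a^{-2}\log(n/(\delta\gamma_a))$, where
$$\gamma_a\le\max_{j:\ 0<y_j-y_a<\Delta}\min\{y_j-y_a,\ \Delta-(y_j-y_a)\}.$$
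The right side equals $\eta$ for all arms at $1/8$, so that bound is $\gtrsim n^2\Lambda$.

The certificate constructed for Lemma 5.2 has $O(1)$ anchors here. Those centered at $1/8$ contain at least $n-3$ arms, and the other centers are at constant distance from $1/8$. Thus $B+V+S\lesssim n$, and SILVER uses $O(n(\Lambda+\log^4n))$ pulls.

**One useful arm.** Move all but one of the arms at $1/8$ to $1/8-2\eta$. We still have $H\asymp n$. Corollary 5.1 implies $T^*\lesssim H$, so the lower bound of [3, 4] is $O(n\Lambda)$.

An anchor that covers $z=1/4-\eta$ lies in $(1/8-\eta,\ 3/8-\eta)$. It therefore contains only the arm at $1/8$, and the covering condition forces $r_J<\eta$. Every certificate thus has $S\ge(n-4)/(16\eta^2)$. Theorem 5.3 gives $\mathrm{OPT}_\delta\gtrsim n^2/\log^2n$, already for $\delta=1/16$.

## 7 Conclusion

We determined the instance-wise sample complexity of MaxGap, and of single-linkage $k$-clustering on the line, for every $\delta\le1/16$ and up to factors polylogarithmic in $n/\eta$. One algorithm based on the neighborhood graph attains it, and no algorithm can do the same in the plane. We do not claim that the factor $L^6$ is the best possible, and the exact logarithmic factors at moderate confidence remain open.

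## Appendix

### Proof of Lemma 5.1

For fixed $i$ and $m_i$, the interval misses $y_i$ with probability at most $2e^{-a_t}$. A union bound over the $n(M_t+1)$ pairs gives the first claim.

The average at level $\ell$ is farther than $2^{-\ell}/2$ from $y_i$ with probability at most $2e^{-4t}$, and rounding adds at most $2^{-\ell}/2$. There are $n(t+1)\le4^t$ pairs $(i,\ell)$.

Anchors determine at most $n^2\le4^t$ different sets of arms. Each set violates the priority condition with probability $(1-4t/n_J)_+^{n_J}\le e^{-4t}$.

Since $t\ge2$, the total failure probability is at most $1/64+3(4e^{-4})^2<1/8$. ∎

### Proof of Theorem 5.1

On $\mathcal E_t$, each community is a consecutive block of the sorted means. So each spacing is of one of two kinds.

- It lies across a break $f$. Then it is between $\mathrm{cl}(f)$ and $|K(f)|$.
- It lies within a community. Its interior contains no mean and is therefore blind, so the spacing is at most $|W|$.

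If (1) holds, the spacings at Top are thus strictly larger than all others, and the output is correct. The probability that some $\mathcal E_t$ fails is at most $\delta$.

Step 2 selects a widest arm, so $\min_im_i$ increases at least once in every $n$ rounds. As $a_t/M_t\to0$, in every sufficiently late epoch all widths fall below $\eta/4$ before the last round.

Suppose this has happened and $\mathcal E_t$ holds. The interval that contains the midpoint of $W$ is not inside $W$, so $|W|<\eta/2$. Hence every cut lies across a break. The clearance and the outer length of each break differ from its spacing by less than $\eta/2$, so (1) holds. By the Borel–Cantelli lemma, almost surely only finitely many $\mathcal E_t$ fail, and the algorithm stops. ∎

### Proof of Lemma 5.2

Let $\theta=(\Delta+\Delta')/2$. Then $D_i-\theta\ge(D_i-\Delta')/2$, so $B\le4H$.

For each inner spacing $g>\theta/2$, center an anchor of radius $(\theta-g)/4\ge(\Delta-g)/8$ at each of its two ends. These anchors cover the spacing. Since $g>\Delta/4$, they contribute $\lesssim g/(\Delta(\Delta-g)^2)$ to $V$.

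Every other point of $\mathcal Z$ is within $\theta/4$ of a mean of its cluster. In each cluster with at least two arms, take a maximal $\theta/8$-separated set of means, and center an anchor of radius $\theta/16$ at each of them. These anchors cover the remaining points, since $\theta/4+\theta/8+\theta/8=\theta/2$.

A cluster whose hull has length $h$ contributes $\lesssim\Delta^{-2}+h\Delta^{-3}$ to $V$ in this way. It has an arm with $b_i=0$, and $h$ is the sum of its inner spacings. Hence $V\lesssim H$.

All radii are at least $\eta/32$, so $S\lesssim n/\eta^2$. Finally, $H$ has at most $3n$ terms, each at most $\eta^{-2}$. ∎

### Proof of Lemma 5.3

Assume that no arm specified in Step 2 is loose and that no probe window is critical. We show that (1) holds. We use the following observation twice.

$(\ast)$ *If $i$ is not loose, $w_i\ge\theta/2$, and $I_i$ contains a point outside $\mathcal Z$, then $i$ is alone in its cluster.*

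Otherwise $I_i$ would contain both $y_i$ and a point outside its hull, so $b_i\le w_i$. Then $5w_i<w_i+\Delta$, which gives $w_i<\Delta/4\le\theta/2$.

*(a) We have $|W|<\theta$.* Suppose not. The midpoint of $W$ is then outside $\mathcal Z$. Let $i$ and $j$ be the arm and the neighbor specified for $W$. Since $W$ is blind, $w_i\ge|W|/2\ge\theta/2$. By $(\ast)$, $i$ and $j$ are in different clusters. Their intervals intersect, so
$$w_i+w_j\ge|y_i-y_j|\ge\max\{D_i,D_j\}\ge\max\{e_i,e_j\}.$$
The wider of the two arms is then loose, a contradiction.

By (a), all spacings within communities are less than $\theta$. So all $k-1$ cuts lie across breaks, and $f_1$ exists.

Let $f\in\{f_1,f_2\}$, and let its spacing be $[v,v']$, of length $g$. Its left guard $i$ satisfies $y_i\le v\le y_i^+$, so $v\in I_i$. Likewise, the interval of its right guard $j$ contains $v'$.

*(b) If the spacing of $f$ is a cut, then $\mathrm{cl}(f)>\theta$.* We have $D_i\le v'-y_i\le g+w_i$. Hence $5w_i<g+w_i-\theta$, that is, $w_i<(g-\theta)/4$. The same holds for $j$. So $\mathrm{cl}(f)\ge g-w_i-w_j>\theta$.

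*(c) If the spacing of $f$ is inner, then $|K(f)|<\theta$.* Suppose not. The midpoint $z$ of $K(f)$ is then outside $\mathcal Z$, and so outside $[v,v']$. By symmetry, assume $z<v$. The interval $I_i$ contains $v$ and the left endpoint of $K(f)$. So it contains $z$, and $w_i\ge\theta/2$. By $(\ast)$, $i$ is alone in its cluster. The arm at $v$ is not alone in its cluster, so $D_i\le v-y_i\le w_i$. Then $i$ is loose, a contradiction.

The $k-1$ cuts have outer windows longer than $\theta$. Since $f_1\in\text{Top}$, (c) shows that its spacing is a cut. By (b), every break in Top has clearance greater than $\theta>\Delta'$. So Top is exactly the set of cuts. If $f_2$ exists, its spacing is therefore inner. Now (a), (b), and (c) give (1). ∎

### Proof of Lemma 5.4

Work on $\mathcal G_t$. A loose arm has $m_i\le200a_t/e_i^2$. So Step 2 selects a loose arm in at most $200a_tB$ rounds.

Consider any other non-terminating round. The widest arm is not loose and $e_i\le1$, so all widths are below $1$. By Lemma 5.3, there is a critical probe window $K$. Using a fixed rule, choose such a $K$, an anchor $J\in\mathcal J$ that covers its midpoint, and an arm $i$ with $y_i\in J$ and $\pi_i\le4t/n_J$.

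Let $x$ be the endpoint of $K$ nearer to $y_i$, and put $d=|y_i-x|$. The covering condition gives $y_i\in K$ and $d\ge r_J$. Since $K$ is blind, $d\le w_i<1$. Define $\ell^*$ by $d/8<2^{-\ell^*}\le d/4$. Then $0\le\ell^*\le t$, and for all $\ell\le\ell^*$,
$$r_J\le d<8\cdot2^{-\ell},\qquad|x-c_J|\le d+r_J<16\cdot2^{-\ell}.\tag{4}$$

*Case A: arm $i$ has finished level $\ell^*$.* The site $(\ell^*,X_{i,\ell^*})$ has a representative. It is usable for $(K,x)$, because $3\cdot2^{-\ell^*}<d$ and $d+2^{-\ell^*}<9\cdot2^{-\ell^*}$. So Step 3 selects the representative $j$ of a usable site $(\ell,p)$ with $\ell\le\ell^*$. By (4),
$$2^{-\ell}>r_J/8,\qquad|p-c_J|\le25\cdot2^{-\ell}.$$

We have $|y_j-p|\le2^{-\ell}$ and $I_j\not\subset K$, so $w_j>2^{-\ell}$. This means $m_j<8a_t4^\ell$. The representative of a site never changes, so each site occurs in at most $8a_t4^\ell$ such rounds. For each $J$ and $\ell$, at most 51 sites are possible. The number of rounds in Case A is therefore at most
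$$\sum_{J\in\mathcal J}\ \sum_{\ell:\ 2^{-\ell}>r_J/8}51\cdot8a_t4^\ell\ \lesssim\ a_tV .$$

*Case B: the current level of arm $i$ is some $\ell\le\ell^*$.* Arm $i$ is eligible for $(x,\ell)$, since for $\ell\ge1$ we have $|X_{i,\ell-1}-x|\le2\cdot2^{-\ell}+d<10\cdot2^{-\ell}$. Call the round *lucky* if Step 4 draws this $\ell$.

In a lucky round, an eligible arm $j$ with $\pi_j\le\pi_i\le4t/n_J$ receives a scouting pull at level $\ell$. If $\ell\ge1$, then $|y_j-x|\le12\cdot2^{-\ell}$, and (4) gives
$$r_J+|y_j-c_J|\le36\cdot2^{-\ell}.\tag{5}$$
If $\ell=0$, then (5) holds because $|y_j-y_i|\le1$ and $r_J<1$.

Let $p_{j,\ell}$ be the maximum of $4t/n_J$ over all $J\in\mathcal J$ that satisfy (5), or $0$ if there is none. This number is deterministic. An arm receives at most $32t4^\ell$ pulls at level $\ell$. So on $\mathcal G_t$ the number of lucky rounds is at most $\sum_{j,\ell}32t4^\ell\,\mathbf 1\{\pi_j\le p_{j,\ell}\}$. By (5), the expectation of this sum is at most
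$$\sum_{j}\sum_{\ell=0}^t32t\,4^\ell p_{j,\ell}\ \le\ 128\cdot36^2\,t^2(t+1)\,S .$$

Condition on the reward tables and the priorities, which determine $\mathcal G_t$. Whether a round is in Case B, and which level makes it lucky, is decided before its level is drawn. Each such round is thus lucky with conditional probability $1/(t+1)$. So the expected number of rounds in Case B, counted on $\mathcal G_t$, is $\lesssim t^4S$.

Adding the three counts and using $a_t\lesssim\Lambda+t$ proves the lemma. ∎

### Proof of Theorem 5.2

Every certificate has $B\ge n$. With Lemma 5.2, this gives $n\le\Phi/\Lambda\lesssim L^4n/\eta^2$. Fix a certificate whose value in the definition of $\Phi$ is at most $2\Phi$.

Let $t^*$ be the least integer with $\Lambda2^{t^*}\ge C_2\Phi$, where $C_2\ge64$ is a constant. Then $t^*\ge\max\{6,\log_2n\}$ and $t^*\le\log_2C_2+O(L)$. So for a large enough universal $C_2$, the inequality
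$$16\,C_1\Phi\,(1+t/L)^4\le\Lambda2^t$$
holds at $t=t^*$. It then holds for all $t\ge t^*$, because $2^{-t}(1+t/L)^4$ decreases for $t\ge6$.

For such $t$, we also have $1/r_J\le\max\{1,V\}\le2\Phi/\Lambda\le2^t/8$. Lemma 5.4 therefore applies and gives
$$\mathbb E[R_t\mathbf 1_{\mathcal G_t}]\le2C_1\Phi(1+t/L)^4\le M_t/8 .$$
By Markov's inequality and Lemma 5.1, each epoch $t\ge t^*$ fails to terminate with probability at most $1/4$, independently of earlier epochs.

Epoch $t$ makes at most $n+19M_t\lesssim\Lambda2^t$ pulls. Hence
$$\mathbb E\tau\lesssim\sum_{t\le t^*}\Lambda2^t+\sum_{t>t^*}\Lambda2^t4^{-(t-t^*)}\lesssim\Lambda2^{t^*}\lesssim\Phi .$$
Finally, $\Lambda+L\le2\Lambda L$ gives $\Phi\lesssim L^4\Gamma_\delta$. ∎

### Proof of Lemma 5.5

We first record a standard change of measure. Let $\sigma$ be a stopping time. Let $F\subset\{\sigma<\infty\}$ be an event determined at time $\sigma$, on which $Q_\sigma:=\sum_iN_i(\sigma)(y_i-y_i')^2\le s$. Then for every $\alpha>1$,
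$$\mathbb P_y(F)\le e^{(\alpha-1)s/2}\ \mathbb P_{y'}(F)^{1-1/\alpha}.\tag{6}$$
Indeed, let $Z_u$ be the likelihood ratio of $y$ to $y'$ after $u$ pulls. Under $y'$, the process $Z_u^\alpha e^{-\alpha(\alpha-1)Q_u/2}$ is a nonnegative martingale of mean one. So $\mathbb E_{y'}[Z_\sigma^\alpha\mathbf 1_F]\le e^{\alpha(\alpha-1)s/2}$, and Hölder's inequality gives (6).

Valid instances are dense, the condition $\mathrm{out}<\mathrm{in}$ is open, and each $q_i$ is continuous. So we may assume that $y'$ is valid. Its clustering differs from that of $y$, since otherwise $\mathrm{out}(y')>\mathrm{in}(y')$.

Let $F$ be the event that the algorithm stops with $Q_\tau\le\Lambda/2$ and returns the clustering of $y$. By (6) with $\alpha=2$, we have $\mathbb P_y(F)\le e^{\Lambda/4}\sqrt\delta=\delta^{1/4}\le1/2$. Hence $\mathbb P_y(Q_\tau>\Lambda/2)\ge7/16$, and
$$\sum_iq_i(|y_i-y_i'|)\ge\mathbb E_y\min\{1,Q_\tau/\Lambda\}\ge7/32>1/5 .\qquad∎$$

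### Proof of Lemma 5.6

Below, $\varepsilon>0$ is small, and we let it tend to zero after applying Lemma 5.5.

*Single-arm bounds.* We claim that
$$q_i(b_i+\Delta)\ge1/5\ \text{ if }b_i<\infty,\qquad q_i(D_i)\ge1/5\ \text{ for all }i.\tag{7}$$

For the first bound, fix a pair of arms in different clusters at distance $\Delta$. Move $y_i$ to the point $\Delta+\varepsilon$ beyond the nearer end of its hull. If $i$ belongs to the fixed pair, then $y_i$ is itself an end of the hull, and we move it toward its partner. In both cases $\mathrm{in}>\Delta\ge\mathrm{out}$.

When $b_i<\infty$, the second bound follows from $D_i\ge b_i+\Delta$. If $i$ is alone in its cluster, move it onto its nearest arm $j$, so that $\mathrm{out}=0$. If also $\mathrm{in}=0$, move by $\varepsilon$ one arm other than $j$ in a cluster with at least two arms. Such a cluster exists because $k<n$. This proves (7).

*The threshold.* By (2) and (7), $T_i>0$. Put
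$$\rho_i=\tfrac1{20}\sqrt{\Lambda/T_i},\qquad\theta=\max\Big\{\Delta/2,\ \min_i(D_i-\rho_i)\Big\}.$$
Then $\theta<\Delta$, since $\min_iD_i=\Delta$.

If $\theta$ equals the inner minimum, then $D_i-\theta\ge\rho_i$ for all $i$. Otherwise $D_i-\theta\ge D_i/2$ for all $i$. In either case, (2) and (7) give $T_i\gtrsim\Lambda/(D_i-\theta)^2$. They also give $T_i\gtrsim\Lambda/(b_i+\Delta)^2$. Summing over $i$ yields $\Lambda B\lesssim T$.

Let arm $o$ attain the inner minimum. Then
$$D_o-\theta\le\rho_o,\qquad q_o(D_o-\theta)\le1/400 .\tag{8}$$
So moving $o$ can shrink a cut below $\theta$ while the algorithm hardly notices. We combine this move with opening a gap at $z$.

*The window bound.* Let $z$ lie in the hull of a cluster $\mathcal C$ with at least two arms. Let $i^-\ne i^+$ be arms of $\mathcal C$ with the least and the greatest mean. Let $o'$ be an arm outside the cluster of $o$ at distance $D_o$ from it. By reflection, assume $y_{o'}>y_o$. If $o'\in\mathcal C$, take $o'=i^-$.

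Suppose first that $o=i^-$. Then $b_o=0$, so $T_o\ge\Lambda/(5\Delta^2)$ and $\rho_o\le\Delta/8$. The hull of $\mathcal C$ has length at most $D_o-\Delta$, which is at most $\Delta/8$ by (8). Hence $d_o(z)\ge\Delta/4-\Delta/8=\Delta/8$. By (2) and (7), $q_o(d_o(z))\ge q_o(\Delta)/64\ge1/320$.

Now suppose that $o\ne i^-$. Form $y''$ by pushing every mean in $(z-\theta/2,\ z+\theta/2)$ to the nearer endpoint. In case of a tie, push $i^-$ left and $i^+$ right. Arm $j$ moves by $d_j(z)$, only arms of $\mathcal C$ move, and $\mathrm{in}(y'')\ge\theta$. If $\mathrm{out}(y'')<\theta$, then Lemma 5.5 gives (3).

Otherwise $\mathrm{out}(y'')\ge\theta$. Obtain $y'$ from $y''$ by setting $y'_o=y''_{o'}-\theta+\varepsilon$. Then $\mathrm{out}(y')<\theta$. There are two cases.

- If $o\notin\mathcal C$, the block $\mathcal C$ is unchanged. Also $y''_o=y_o$, and $o'$ has either stayed in place or moved left by at most $\theta/2$. So $\theta\le y''_{o'}-y_o\le D_o$.
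- If $o\in\mathcal C$, then $y''_{o'}=y_{o'}=y_o+D_o$. The inequality $\mathrm{out}(y'')\ge\theta$ gives $y'_o>y''_{i^+}\ge z+\theta/2$. Arm $i^-$ is still at or to the left of $z-\theta/2$.

In both cases, $\mathrm{in}(y')\ge\theta$ and $|y'_o-y_o|\le D_o-\theta+\varepsilon$. Lemma 5.5 and (8) give $\sum_jq_j(d_j(z))\ge1/5-1/400$, which implies (3). ∎

### Proof of Lemma 5.7

We may assume $i\ne j$. Put $m=1/(\alpha R^2)$ and fix an integer $s$ with $1\le s\le m+1$.

Let $\sigma$ be the first time at which the algorithm is about to pull $i$ or $j$ for the $s$-th time. Let $F_i$ and $F_j$ be the events that $\sigma<\infty$ and this arm is $i$ or $j$, respectively. Let $y'$ be $y$ with the means of $i$ and $j$ exchanged. By symmetry, $\mathbb P_{y'}(F_j)=\mathbb P_y(F_i)$.

At time $\sigma$ we have $Q_\sigma\le2(s-1)R^2\le2/\alpha$. So (6) gives $\mathbb P_y(F_j)\le e\,\mathbb P_y(F_i)^{1-1/\alpha}$. Therefore
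$$\mathbb P_y(N_j\ge s)\le\mathbb P_y(F_i)+\mathbb P_y(F_j)\le4\,\mathbb P_y(N_i\ge s)^{1-1/\alpha}.$$
Since $\phi_j=\int_0^1\mathbb P_y(N_j\ge\lfloor um\rfloor+1)\,du$, and likewise for $\phi_i$, Jensen's inequality completes the proof. ∎

### Proof of Theorem 5.3

Take $\theta$ from Lemma 5.6.

*The bound $T\gtrsim\Lambda H$.* Applying (3) at the midpoint of the largest inner spacing shows that $\theta>\Delta'$. So the first sum in $H$ is at most $B$, and $B\lesssim T/\Lambda$.

By (2) and (3), $\sum_jT_jd_j(z)^2\ge\Lambda/320$ on $\mathcal Z$. Integrate this over $\mathcal Z$ and use $\int d_j(z)^2dz\le\Delta^3/12$. We obtain
$$T\gtrsim\Lambda\sum_{g\text{ inner}}g/\Delta^3 ,$$
which accounts for the inner spacings $g\le\Delta/2$.

At the midpoint $z$ of an inner spacing $g>\Delta/2$, we have $d_j(z)\le(\Delta-g)/2$ for all $j$. Hence
$$\sum_{j:\ |y_j-z|<\Delta/2}T_j\ \gtrsim\ \frac{\Lambda}{(\Delta-g)^2}.$$
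These midpoints are more than $\Delta/2$ apart, so each arm occurs in at most two of the sums. Adding them proves $T\gtrsim\Lambda H$.

*Extracting a certificate.* It remains to prove $\Gamma_\delta\lesssim L^2T$. We may assume $T\le\Gamma_\delta$, so that $T\lesssim\Lambda n/\eta^2$ by Lemma 5.2.

Put $r_0=\sqrt{\Lambda/(640T)}$. By (2), the arms with $d_j(z)\le r_0$ contribute at most $1/640$ to (3). The other arms therefore contribute at least $1/640$, and in particular $r_0<1$.

Let $\nu$ be the number of integer powers of two in $(r_0/4,1]$. Then $1\le\nu\lesssim L$. Put $\kappa=1/(640\cdot96\,\nu)$. Call a half-open dyadic interval $P$ *heavy* if its length is in $(r_0/4,1]$ and
$$\sum_{j:\ y_j\in P}q_j(|P|)\ge\kappa .$$
Let $\mathcal J$ be the family of closures of the heavy intervals. It is finite.

Fix $z\in\mathcal Z$. Assign to each arm with $d_j=d_j(z)>r_0$ the dyadic interval $P\ni y_j$ with $d_j/4<|P|\le d_j/2$. Its closure $J$ covers $z$, since
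$$|z-c_J|+2r_J\le|z-y_j|+\tfrac32|P|\le\theta/2 .$$
For each length $w$, the means with $2w\le d_j<4w$ lie in two intervals of length $2w$. So at most $6\nu$ dyadic intervals are assigned in total. By (2), $q_j(|P|)\ge q_j(d_j)/16$. Hence one of the assigned intervals is heavy. This shows that $(\theta,\mathcal J)$ is a certificate.

*Its verification cost.* By (2), a heavy interval $P$ satisfies $\kappa\Lambda/|P|^2\le\sum_{j:\,y_j\in P}T_j$. Each mean lies in at most $\nu$ heavy intervals. Thus
$$\Lambda V\le4\nu T/\kappa\lesssim L^2T .$$

*Its search cost.* Fix an arm $i$ and an anchor $J\in\mathcal J$ that is the closure of a heavy interval $P$. Some arm $j$ with $y_j\in P$ has $q_j(|P|)\ge\kappa/n_J$. Apply Lemma 5.7 with
$$R=2(r_J+|y_i-c_J|),\qquad\alpha=1+\log(4n/\kappa)\lesssim L .$$
Here $R\ge\max\{|P|,|y_i-y_j|\}$ and $\Lambda\ge1$. So $\phi_j\ge q_j(|P|)\ge\kappa/n_J\ge\kappa/n$, and the lemma gives
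$$\phi_i\ge(\phi_j/4)^{1+1/(\alpha-1)}\ge\frac{\phi_j}{4e}\ge\frac{\kappa}{4e\,n_J}.$$
Since $\phi_i\le\alpha R^2T_i$, it follows that
$$\frac1{n_J(r_J+|y_i-c_J|)^2}\le\frac{16e\,\alpha}{\kappa}\,T_i\lesssim L^2T_i .$$
Taking the maximum over $J$ and summing over $i$ gives $S\lesssim L^2T$.

Together with $\Lambda B\lesssim T$, these bounds give $\Gamma_\delta\le\Lambda(B+V)+S\lesssim L^2T$. ∎
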